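# A Short Convergence Proof for Multigrid Dictionary Refinement in Harmonic Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the convergence theorem of Sahnoun, Djermoune, Brie and Comon for multigrid estimation of a single multidimensional ($R$-D) mode. One factorization shows that, whatever the damping, the frequency step selects a grid point nearest to the true frequency. The damping step follows from the convexity of one function. The original grid condition and its constant are unchanged, and a geometric rate is obtained. For signals of at least four samples, the constant is shown to be the best possible.

**Index Terms:** Harmonic retrieval, damped exponential, multigrid dictionary refinement, Fejér kernel.

## I. Introduction

The frequency of a sinusoid is commonly estimated by a coarse search of the periodogram followed by a fine one [2]. The fine search may be dichotomous [3], and guarantees for a grid search followed by local ascent are known for undamped tones [4, Sec. 3.3]. In sparse approximation, the same principle leads to refining a dictionary around its active atoms [5]. This approach was applied to damped $R$-D signals in [6], and the choice of the initial grid was studied in [7].

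Sahnoun, Djermoune, Brie and Comon [1] refine two 1-D grids in succession, one for the frequency and one for the damping factor. Their main theoretical result is that both refinements converge for a single noiseless tone [1, Theorems 1 and 2]. Theirs is the only earlier proof I know.

Their frequency argument describes the lobes of the undamped criterion and compares the main lobe with the first sidelobe. It then asserts, without proof, that damping widens the admissible part of the main lobe. Convergence is inferred from the error being nonincreasing, which does not by itself make the limit zero. The damping argument leaves the reader to determine the sign of the derivative of a quotient of exponentials.

The proof given here avoids studying the lobes of a damped criterion and avoids that derivative. It has three ingredients.

1. The drop of the frequency criterion below its peak is a product of two positive factors. One is monotone, and the other depends on frequency only through the *undamped* kernel. Damped and undamped tones are thus handled together, without differentiation.
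2. The logarithmic derivative of the damping criterion is a difference of two values of one increasing function.
3. In both steps, the grid cell containing the true parameter is subdivided at every level. This gives the limit and the rate at once.

The constant $\zeta_M$ and the sidelobe comparison come from [1]. The closed form of a damped geometric sum is classical, for instance in multiple-beam interference [8, Sec. 7.6]. Bracketing a maximum [9] and the convexity of the logarithm of a sum of exponentials are also standard. The step I have not seen elsewhere is the use of factorization (6) to remove the damping from the frequency analysis.

Section II describes the scheme, and Section III contains the whole convergence proof. Section IV treats the two-step $R$-D algorithm and the optimality of the constant. Section V comments on multiple tones, and Section VI concludes.

## II. Notation and Problem Statement

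### A. Notation

Sums over $m$ run from $0$ to $M-1$. We assume $M\ge2$, since a single sample does not depend on the mode. Frequencies are taken modulo 1, and $d(\mu,\nu)\in[0,\frac12]$ is their distance on the circle. Put

$$\mathbf a(\mu,\beta)=\big[1,\ e^{\beta+j2\pi\mu},\ \ldots,\ e^{(\beta+j2\pi\mu)(M-1)}\big]^{\mathsf T}.$$

A *cell* of a finite grid is an interval between two consecutive points. For a frequency grid, the arc from the last point back to the first is also a cell.

### B. Problem Formulation

The signal is $\mathbf y=c\,\mathbf a(\nu,\alpha)$, with $c\ne0$ and $\alpha\le0$. Its best one-atom approximation maximizes

$$J(\mu,\beta)=\frac{|\mathbf a(\mu,\beta)^{\mathsf H}\mathbf y|^2}{\|\mathbf a(\mu,\beta)\|^2}
=|c|^2\,\frac{\big|\sum_m e^{(\alpha+\beta)m}e^{j2\pi(\nu-\mu)m}\big|^2}{\sum_m e^{2\beta m}}.\tag{1}$$

The frequency step uses the criterion $J(\cdot,0)$, and the damping step uses $J(\nu,\cdot)$.

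At each level $\ell=0,1,\ldots$, the scheme selects a grid point maximizing the criterion, with ties broken arbitrarily. It then inserts $\eta\ge1$ new points in each cell having that point as an endpoint, cutting the cell into $\eta+1$ equal parts. The selected points are written $\hat\mu(\ell)$ and $\hat\beta(\ell)$. In either step, $h$ is the largest cell length at level 0.

Old grid points are kept. The convergence proofs also apply if the points outside the refined cells are discarded.

## III. Single Mode Estimation

Call a grid point *adjacent* to a target $\theta$ if it equals $\theta$ or, when $\theta$ is not in the grid, if it is an endpoint of the cell containing $\theta$.

**Lemma 1.** *If the points selected at levels $0,\ldots,\ell$ are adjacent to $\theta$, the last of them is within $h/(\eta+1)^\ell$ of $\theta$.*

**Proof.** While $\theta$ is not in the grid, the selected point is an endpoint of its cell. The length of that cell bounds the error and is divided by $\eta+1$ at each level. Once $\theta$ is in the grid, the error is zero. ∎

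### A. The Frequency Step: Harmonic Atoms

We first define the constant of [1]. Let

$$D(x)=\frac{\sin\pi Mx}{\sin\pi x}=\sum_m\cos\big((M-1-2m)\pi x\big),\qquad b_M=\max_{1/M\le x\le1/2}|D(x)|.$$

Every nonconstant cosine in the sum decreases strictly on $[0,1/M]$, so $D$ decreases strictly there from $M$ to $0$. Moreover,

$$D\Big(\frac1{2M}\Big)=\frac1{\sin(\pi/(2M))}>\frac1{\sin(\pi/M)}\ge b_M.$$

Hence there is a unique $\zeta_M$ such that

$$D(\zeta_M)=b_M,\qquad \frac1{2M}<\zeta_M\le\frac1M.\tag{2}$$

Using monotonicity when $x'\le1/M$, and the bound $b_M$ otherwise, we get

$$D(x')^2<D(x)^2\qquad\text{if } 0\le x<\zeta_M \text{ and } x<x'\le\tfrac12.\tag{3}$$

For $M\ge3$, the maximum defining $b_M$ is taken in [1] over $[1/M,2/M]$. The value is the same, because $|D|$ is symmetric about $\frac12$ and $|D(x)|\le|D(x-1/M)|$ for $2/M\le x\le\frac12$. For $M=2$, both definitions give $\zeta_2=\frac12$.

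**Theorem 1** ([1, Theorem 1], with a rate). *Suppose the initial frequency grid $0=\mu_1<\cdots<\mu_N=1-1/M$ satisfies*

$$\max_{1\le n<N}(\mu_{n+1}-\mu_n)<2\zeta_M.\tag{4}$$

*Then, for every $\nu$, every $\alpha\le0$ and every level $\ell$,*

$$d(\hat\mu(\ell),\nu)\le\frac h{(\eta+1)^\ell}.$$

**Proof.** Put

$$\rho=e^\alpha,\qquad s(x)=4\rho\sin^2\pi x,\qquad P(x)=\Big|\sum_m\rho^me^{j2\pi mx}\Big|^2.$$

By (1), $J(\mu,0)=|c|^2P(d(\mu,\nu))/M$. Summing the geometric series and taking squared moduli gives

$$\begin{aligned}
\big[(1-\rho)^2+s(x)\big]P(x)&=(1-\rho^M)^2+4\rho^M\sin^2\pi Mx\\
&=(1-\rho)^2P(0)+s(x)\,\rho^{M-1}D(x)^2.
\end{aligned}\tag{5}$$

For $0<x\le\frac12$, this rearranges to

$$\boxed{\,P(0)-P(x)=\frac{s(x)}{(1-\rho)^2+s(x)}\cdot\Big[P(0)-\rho^{M-1}D(x)^2\Big].}\tag{6}$$

The left side is positive by the strict triangle inequality, so both factors are positive.

Let $0<x<\zeta_M$ and $x<x'\le\frac12$. From $x$ to $x'$, the first factor does not decrease, and the second increases strictly by (3). Thus $P(x)>P(x')$, an inequality we have just seen also holds for $x=0$. In words, *a point at distance less than $\zeta_M$ from $\nu$ beats every point farther from $\nu$.*

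All initial cells are shorter than $2\zeta_M$, by (4) and, for the cell $[1-1/M,1]$, by (2). So the grid contains a point at distance less than $\zeta_M$ from $\nu$, at level 0 and hence at every level. The selected point is therefore always a grid point nearest to $\nu$. Such a point is adjacent to $\nu$, and Lemma 1 applies. ∎

**Corollary 1.** *Starting from the Fourier grid $\mu_n=(n-1)/M$, the frequency error at level $\ell$ is at most $1/(M(\eta+1)^\ell)$.*

**Proof.** Here $h=1/M$, which is less than $2\zeta_M$ by (2). ∎

### B. The Damping Step: Modal Atoms

**Theorem 2** ([1, Theorem 2], with a rate). *Suppose $\alpha$ lies between the extreme points of the initial damping grid, as it does when the grid covers $(\beta_{\min},0]$ and $\alpha\in(\beta_{\min},0]$. Then, at every level $\ell$,*

$$|\hat\beta(\ell)-\alpha|\le\frac h{(\eta+1)^\ell}.$$

**Proof.** Let $\Lambda(t)=\log\sum_me^{tm}$. Then $\Lambda''(t)$ is the variance of $m$ under weights proportional to $e^{tm}$. It is positive, so $\Lambda'$ is strictly increasing. By (1),

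$$\log J(\nu,\beta)=\log|c|^2+2\Lambda(\alpha+\beta)-\Lambda(2\beta).$$

The derivative in $\beta$ is $2[\Lambda'(\alpha+\beta)-\Lambda'(2\beta)]$, which has the sign of $\alpha-\beta$. Every grid point not adjacent to $\alpha$ is therefore strictly beaten by an adjacent one, and Lemma 1 applies. ∎

## IV. The $R$-D Algorithm and the Grid Condition

### A. From One Dimension to $R$ Dimensions

Consider the noiseless single-tone tensor

$$\boldsymbol{\mathcal Y}=c\,\mathbf a(\nu_1,\alpha_1)\otimes\cdots\otimes\mathbf a(\nu_R,\alpha_R),$$

whose $r$th factor has length $M_r\ge2$. In dimension $r$, the algorithm of [1] selects the normalized atom $\mathbf q$ maximizing $\sum_k|\mathbf q^{\mathsf H}\mathbf y_k|$, where the $\mathbf y_k$ are the dimension-$r$ fibers of $\boldsymbol{\mathcal Y}$.

Theorem 2, here as in [1], assumes that the frequency is known exactly. The next statement also covers the estimated frequency that the algorithm actually uses.

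**Corollary 2.** *If the initial grids in each dimension satisfy the hypotheses of Theorems 1 and 2, both error bounds hold in each dimension. Moreover, for every $L$ there is an $\ell_0$ such that the damping bound at level $L$ still holds when $\nu_r$ is replaced by its estimate at any level $\ell\ge\ell_0$.*

**Proof.** Each fiber equals $g_k\,\mathbf a(\nu_r,\alpha_r)$ for a scalar $g_k\ne0$. The score is thus $\big(\sum_k|g_k|\big)\,|\mathbf q^{\mathsf H}\mathbf a(\nu_r,\alpha_r)|$, which has the same maximizers as the 1-D criterion.

For the second claim, only finitely many damping grids can occur at levels $0,\ldots,L$, whatever points are selected. On these grids, the proof of Theorem 2 uses finitely many strict inequalities between values of $J(\nu_r,\cdot)$. By continuity, they hold for $J(\mu,\cdot)$ whenever $\mu$ is close enough to $\nu_r$. By Theorem 1, the frequency estimates are eventually that close. ∎

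### B. Optimality of the Constant

**Theorem 3.** *Let $M\ge4$ and $\eta\ge1$. If $\zeta_M$ is replaced in (4) by any $\zeta'>\zeta_M$, convergence can fail.*

**Proof.** Since $b_M>0$, we have $\zeta_M<1/M$. Take $\alpha=0$ and $\zeta_M<\nu<\min(\zeta',1/M)$. Choose $x^*\in[1/M,\frac12]$ with $|D(x^*)|=b_M$. Then

$$0<2\nu<\nu+x^*<1-1/M.$$

Take these four points as a grid, and add points in $(2\nu,1-1/M)$ until all gaps are less than $2\zeta'$.

Up to the factor $|c|^2/M$, the points $0$ and $2\nu$ score $D(\nu)^2$, while $\nu+x^*$ scores $b_M^2>D(\nu)^2$. Neither endpoint of the cell $[0,2\nu]$ is ever selected, so this cell is never subdivided. All grid points remain at distance at least $\nu$ from the true frequency. ∎

## V. A Remark on Multiple $R$-D Modes

For $F$ tones, [1, Theorem 3] is a separate statement, namely that the residual does not increase from one sweep to the next. There, each current component $\hat{\boldsymbol{\mathcal Y}}_f$ belongs to a fixed set $\mathcal H$ of rank-one tensors. Given the data $\tilde{\boldsymbol{\mathcal Y}}$, the components are replaced in turn by a minimizer of

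$$\Big\|\tilde{\boldsymbol{\mathcal Y}}-\sum_{p\ne f}\hat{\boldsymbol{\mathcal Y}}_p-\boldsymbol{\mathcal X}\Big\|\qquad\text{over }\boldsymbol{\mathcal X}\in\mathcal H.$$

The old component is itself a candidate, so no replacement increases the residual. This is the usual block descent argument, and it is the last step of [1, Appendix B]. With exact minimization as the hypothesis, the perturbation lemma and the small-noise assumption used there are unnecessary. I do not claim that the grid search computes an exact minimizer from noisy data.

## VI. Conclusion

Single-tone convergence of the multigrid scheme reduces to one fact: the selected atom is adjacent to the true parameter. For the frequency, factorization (6) derives this from the undamped kernel. For the damping factor, it follows from convexity. The convergence result of [1] is recovered under its original hypotheses, with an error bound that shrinks by the factor $\eta+1$ at each level.
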